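\documentclass{ifacconf}
\usepackage{natbib}
\usepackage{amsmath,amssymb,mathtools}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sym}{sym}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Expect}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\SSet}{\mathcal{S}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\cd}{c^{\mathrm{dist}}}
\newcommand{\cp}{c^{\mathrm{PE}}}

\begin{document}
\begin{frontmatter}

\title{Optimal Error Exponents for LTI System Identification from a Misspecified Finite Model Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how reliably one can select, among $N+1$ candidates, the model closest in Kullback-Leibler (KL) divergence to an LTI system that need not be a candidate. We first introduce an effective sample size $m$ and a normalized margin $\gamma$. We then prove lower bounds on the failure probability and match them with an estimator that needs no tuning and no stability assumption. The minimax failure probability is of order $\min\{1,Ne^{-\Theta(m\log(1+\gamma))}\}$ with universal constants. For accurate candidates the bounds match on each instance, including the leading constant of the exponent. Without stability, an error floor persists at every trajectory length: to guarantee failure probability $\delta$, the KL divergences of the wrong candidates must exceed that of the best one by a factor of order $N^2/\delta^2$, and this order suffices.
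\end{abstract}

\end{frontmatter}

\section{Introduction}
In fault detection and multiple-model adaptive control, prior knowledge takes the form of a finite list of models, and usually none of them is exact. The natural goal is then to find the model nearest to the true system in Kullback-Leibler (KL) divergence \citep{white}. \citet{source} gave finite-sample bounds for this task for linear time-invariant (LTI) systems. Their main guarantee concerns exponential weighting with a sufficiently small learning rate. They left four questions open: whether the gap to their lower bound can be closed, whether the number of candidates must enter, whether the learning rate can be chosen without knowing the true system, and whether the dependence on stability can be avoided. We answer these questions.

\textbf{Related Works:}
When the true system is a candidate, finite-sample guarantees are due to \citet{ci24}, \citet{muehlebach} and \citet{cji}. In that case the failure probability decays exponentially even for unstable systems. For the misspecified case, the best bounds we know of are Theorems~8 and~9 of \citet{source}. We adopt their estimation target and their idea of writing differences of prediction errors as Gaussian quadratic forms.

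For misspecified regression with dependent data, \citet{bresler} proved a lower bound that scales with the mixing time, and \citet{ziemann23,ziemann24} obtained sharp variance terms after a burn-in. These results assume mixing and concern the excess risk. \citet{coroneo} showed that a standard test for comparing forecasts loses its power under strong dependence. Our lower bounds use the classical change of measure \citep{bahadur}, applied to LTI systems by \citet{jedra}, and poles within $O(1/T)$ of one, as in \citet{phillips}.

\textbf{Contribution:}
Our results are the following.
\begin{enumerate}
\item We bound the failure probability of exponential weighting for all sufficiently \emph{large} learning rates, including the tuning-free maximum likelihood estimator (MLE). The bound holds for every system matrix and has no dimension factor (Theorem~\ref{th:upper}). On stable systems it can improve the previous exponent by the dimension times the mixing time.
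\item We show that this exponent is minimax optimal up to a universal factor, and that the prefactor $N$ is necessary (Theorem~\ref{th:minimax}).
\item We give an instance-specific lower bound that matches the leading constant of the exponent when the competing models are accurate (Theorem~\ref{th:instance}).
\item We show that no algorithm can avoid the dependence on stability, and we determine the resulting error floor up to a universal factor (Theorem~\ref{th:floor} and Corollary~\ref{co:floor}).
\end{enumerate}

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Further, $\|v\|_Q^2=v^\top Qv$ and $\sym M=(M+M^\top)/2$. The symbols $\Prob_\theta$, $\Expect_\theta$ and $f_\theta$ denote probability, expectation and likelihood under the system $\theta$. Without a subscript we refer to the true system.

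\section{Problem Setting}
The data are generated by
\begin{equation}\label{eq:sys}
x(t+1)=A_*x(t)+B_*u(t)+w(t),
\end{equation}
with i.i.d.\ noise $w(t)\sim\N(0,\sigma_w^2I)$. We put $\theta_*=[A_*\ B_*]$ and $z(t)=[x(t)^\top\ u(t)^\top]^\top\in\R^{n_z}$. The learner returns an element $\hat\theta_T$ of a known class $\SSet=\{\theta_0,\dots,\theta_N\}$, where $\theta_i=[A_i\ B_i]$, and may randomize.

\begin{assum}\label{as:data}
The data consist of $T$ transitions from one or several independent trajectories. The inputs are i.i.d.\ $\N(0,\Sigma_u)$ and the initial states are i.i.d.\ $\N(0,\Sigma_0)$. They are independent of each other and of the noise, and $\Sigma_u,\Sigma_0\succeq0$ do not depend on $\theta_*$.
\end{assum}

Trajectories of length one give i.i.d.\ data. By \emph{single trajectory data} we mean one trajectory with $x(0)=0$. We number all transitions by $t=0,\dots,T-1$ and write $x^+(t)$ for the state that follows $z(t)$. For a system $\theta$, define the seminorm
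\[
\|\Delta\|_\theta^2\coloneqq\frac1{\sigma_w^2}\sum_{t=0}^{T-1}\Expect_\theta\|\Delta z(t)\|^2 .
\]
Then $\mathrm{KL}(f_\theta\Vert f_{\theta'})=\frac12\|\theta-\theta'\|_\theta^2$, so the estimation target is
\[
\hat\Theta(\theta)\coloneqq\argmin_{\theta_i\in\SSet}\|\theta-\theta_i\|_\theta .
\]
An algorithm \emph{fails} if $\hat\theta_T\notin\hat\Theta(\theta_*)$.

All our proofs use the following representation. Let $\xi_\theta$ stack, in chronological order, the whitened initial states, the whitened inputs and the residuals $(x^+(t)-\theta z(t))/\sigma_w$. Singular covariances are whitened on their range. Under $\Prob_\theta$ we have $\xi_\theta\sim\N(0,I)$. The data are a linear function of $\xi_\theta$. Hence there is a square matrix $K^\theta_\Delta$, linear in $\Delta$, such that $K^\theta_\Delta\xi_\theta$ has $\Delta z(t)/\sigma_w$ in the position of the $t$-th residual and zeros elsewhere.

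\begin{prop}\label{prop:lift}
The matrix $K^\theta_\Delta$ is strictly lower triangular and $\|K^\theta_\Delta\|_\F=\|\Delta\|_\theta$. For any systems $\theta,\theta'$,
\begin{align}
\log\frac{f_\theta}{f_{\theta'}}&=\tfrac12\|(I+K^\theta_{\theta-\theta'})\xi_\theta\|^2-\tfrac12\|\xi_\theta\|^2,\label{eq:llr}\\
K^{\theta'}_\Delta&=K^\theta_\Delta(I+K^\theta_{\theta-\theta'})^{-1}.\label{eq:transfer}
\end{align}
\end{prop}
\begin{pf}
The vector $z(t)$ depends only on entries of $\xi_\theta$ that precede the $t$-th residual, which gives triangularity. Also $\|K^\theta_\Delta\|_\F^2=\Expect_\theta\|K^\theta_\Delta\xi_\theta\|^2=\|\Delta\|^2_\theta$. By definition, $\xi_{\theta'}=(I+K^\theta_{\theta-\theta'})\xi_\theta$ and $K^{\theta'}_\Delta\xi_{\theta'}=K^\theta_\Delta\xi_\theta$. Together with the Gaussian form of the likelihood, this gives both identities.
\end{pf}

We will often use that a strictly triangular $K$ satisfies $\tr K=0$, $\det(I+K)=1$ and $\|\sym K\|_\F=\|K\|_\F/\sqrt2$.

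\section{Optimal Failure Probabilities Under Misspecification}
We first define the quantities that govern the problem. The lower bounds come next, followed by the upper bound. Unless stated otherwise, the candidates are labeled so that $\theta_0\in\hat\Theta(\theta_*)$.

\subsection{Margin and effective sample size}
Let $d_i\coloneqq\|\theta_*-\theta_i\|_{\theta_*}$ and $h_i\coloneqq\|\theta_0-\theta_i\|_{\theta_*}$. The number $d_0$ measures the misspecification.

\begin{defn}
The \emph{margin} of $\theta_i\notin\hat\Theta(\theta_*)$ is
\[
g_i\coloneqq\frac{d_i^2-d_0^2}{2h_i}.
\]
A number $m\ge1$ is an \emph{effective sample size} of $(\theta_*,\SSet)$ if
\begin{equation}\label{eq:m}
m\|K^{\theta_*}_\Delta\|^2\le\|K^{\theta_*}_\Delta\|_\F^2
\end{equation}
for every $\Delta$ of the form $\theta_*-\theta_j$ or $\theta_0-\theta_j$ with $\theta_j\in\SSet$. Given such an $m$, we set
\[
\gamma_i\coloneqq\frac{g_i^2}{m+d_0^2},\qquad\kappa_i\coloneqq\frac{d_0+g_i}{\sqrt m}.
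\]
\end{defn}

The margin is the distance from $\theta_*$ to the hyperplane that bisects $\theta_0$ and $\theta_i$. Since $d_i-d_0\le h_i\le d_i+d_0$,
\begin{equation}\label{eq:tri}
\tfrac12(d_i-d_0)\le g_i\le\tfrac12(d_i+d_0)\le d_i .
\end{equation}
The coefficients of \citet{source}, taken with equality in their definition, are
\[
\cp_i=\sigma_w^2d_i^2/T,\qquad\cd_i=1-d_0^2/d_i^2 .
\]

When $i$ is fixed we write $K_j\coloneqq K^{\theta_*}_{\theta_*-\theta_j}$, $H\coloneqq K_i-K_0$ and $J\coloneqq(K_i+K_0)/2$. By \eqref{eq:m} and \eqref{eq:tri},
\begin{equation}\label{eq:HJ}
\begin{aligned}
\|H\|_\F&=h_i,&\quad\|H\|&\le h_i/\sqrt m,\\
\langle H,J\rangle&=g_ih_i,&\|J\|&\le\kappa_i .
\end{aligned}
\end{equation}

\begin{prop}\label{prop:m}
Inequality \eqref{eq:m} holds for all $\Delta$
\begin{enumerate}
\item[(a)] with $m=1$, for every system;
\item[(b)] with $m=k$, for $k$ trajectories of equal length;
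\item[(c)] with $m=T(1-\rho)/4$, for single trajectory data, if $A_*\Sigma A_*^\top\preceq\rho^2\Sigma$ for some $\rho\in[0,1)$, where $\Sigma=\sigma_w^2I+B_*\Sigma_uB_*^\top$.
\end{enumerate}
\end{prop}
\begin{pf}
Let $K=K^{\theta_*}_\Delta$. Part (a) is $\|K\|\le\|K\|_\F$. In (b), $K$ is block diagonal with $k$ equal blocks.

For (c), $K^\top K$ is a sum of positive semi-definite matrices, one for each row of $\Delta$. It therefore suffices to treat one row $[v_x^\top\ v_u^\top]$. Then $\Delta z(t)$ is a moving average of the whitened inputs and noises. Its coefficients have norms $b_0=\|v_u\|_{\Sigma_u}$ and $b_k=\|(A_*^\top)^{k-1}v_x\|_\Sigma$ for $1\le k<T$. Hence
\[
\sigma_w\|K\|\le\sum_kb_k,\qquad\sigma_w^2\|K\|_\F^2=\sum_k(T-k)b_k^2 .
\]
We have $b_{k+1}\le\rho b_k$ for $k\ge1$. By Chebyshev's sum inequality, the second sum is at least $\frac T2\sum_kb_k^2$. Expanding the square gives $(\sum_{k\ge1}b_k)^2\le\frac{1+\rho}{1-\rho}\sum_{k\ge1}b_k^2$. By Cauchy-Schwarz, $(\sum_{k\ge0}b_k)^2\le\frac2{1-\rho}\sum_{k\ge0}b_k^2$, and (c) follows.
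\end{pf}

\subsection{Lower bounds on the failure probability}
A lower bound for a given instance has to exclude algorithms that hard-code its answer. A weak requirement is enough.

\begin{defn}
Let $p\in(0,1)$. An algorithm is \emph{$p$-sound} if $\Prob_\theta[\hat\theta_T\ne\theta_j]\ge p$ for every system $\theta$ and every $\theta_j\in\SSet\setminus\hat\Theta(\theta)$.
\end{defn}

Uniform guessing is $\frac12$-sound. The MLE is $\frac1{60}$-sound for every $T$ and $\SSet$ (Proposition~\ref{prop:sound}).

\begin{thm}\label{th:instance}
Let $\hat\Theta(\theta_*)=\{\theta_0\}$ and let $i\ge1$ satisfy $\kappa_i\le1/20$. Every $p$-sound algorithm satisfies
\[
\Prob[\hat\theta_T\ne\theta_0]\ge\frac p2\exp\Big(-\frac{(1+11\kappa_i)^2g_i^2}2-\frac{4g_i}{\sqrt p}\Big).
\]
\end{thm}
\begin{pf}
We drop the index $i$ from $g,h,\kappa$. The alternative system lies just beyond the bisecting hyperplane:
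\[
\theta'=\theta_*+\frac rh(\theta_i-\theta_0),\qquad r=(1+8\kappa)g .
\]
The seminorm changes with the system, so we must verify that $\theta_0\notin\hat\Theta(\theta')$. Put $K=K^{\theta_*}_{\theta_*-\theta'}=(r/h)H$ and $W=(I+K)^{-1}$. By \eqref{eq:HJ}, $\|K\|_\F=r$ and $\|K\|\le r/\sqrt m\le\epsilon\coloneqq1.4\kappa\le0.07$. By \eqref{eq:transfer},
\begin{align*}
D&\coloneqq\tfrac12\|\theta'-\theta_i\|_{\theta'}^2-\tfrac12\|\theta'-\theta_0\|_{\theta'}^2\\
&=\langle HW,JW\rangle-\frac rh\|HW\|_\F^2 .
\end{align*}
From $W-I=-KW$ and $WW^\top-I=(W-I)W^\top+(W-I)^\top$ we obtain
\[
\|WW^\top-I\|_\F\le\frac{2-\epsilon}{(1-\epsilon)^2}\,r\le2.3r .
\]
Thus $\langle HW,JW\rangle=\tr(H^\top JWW^\top)\le gh+2.3h\kappa r$. Moreover, $\|HW\|_\F^2\ge h^2/(1+\epsilon)^2\ge h^2(1-2.8\kappa)$. Therefore
\[
D\le h\big(g-(1-5.1\kappa)r\big)=-gh\kappa(2.9-40.8\kappa)<0 .
\]
So $\theta_0\notin\hat\Theta(\theta')$, and soundness gives $\Prob_{\theta'}[\hat\theta_T\ne\theta_0]\ge p$.

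The matrix $K^{\theta'}_{\theta'-\theta_*}=-KW$ has spectral norm at most one and Frobenius norm at most $r/(1-\epsilon)\le(1+11\kappa)g$. Proposition~\ref{prop:change} and $\sqrt6(1+11\kappa)\le4$ finish the proof.
\end{pf}

The next bound covers every level of misspecification and every algorithm. Fix integers $N,m\ge1$ and reals $d\ge0$, $g>0$. Consider all single trajectory instances, of any dimension, that have $N+1$ candidates, a unique target, effective sample size $m$, misspecification at most $d$, and all margins at least $g$. Let $\delta^\star$ be the smallest worst-case failure probability on this class, where the algorithm may know everything except $\theta_*$. Set
\[
\gamma\coloneqq g^2/(m+d^2).
\]

\begin{thm}\label{th:minimax}
If $\gamma\le1$ and $T\ge600m$, then
\begin{equation}\label{eq:low1}
\delta^\star\ge\tfrac1{44}\min\big\{1,Ne^{-4032m\gamma}\big\}.
\end{equation}
If $\gamma\ge1$ and $T\ge3600\log^2(e\gamma)$, then
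\begin{equation}\label{eq:low2}
\delta^\star\ge\tfrac1{16}\min\Big\{1,N\big(4\cdot10^4\gamma\log(e\gamma)\big)^{-m/2}\Big\}.
\end{equation}
Both bounds hold already for diagonal systems, and \eqref{eq:low1} holds for stable ones of dimension $N+1$.
\end{thm}
\begin{pf}
\emph{Construction:}
Let $\sigma_w=1$ and let all input matrices be zero. For a scalar pole $a$, put $\Gamma_a=\sum_{t=0}^{T-1}\sum_{n=0}^{t-1}a^{2n}$. Given $0<b<a$ and a block size $k$, define
\[
\omega=a-b,\qquad R=\Gamma_a/\Gamma_b,\qquad\ell=d/\sqrt{k\Gamma_b}.
\]
All state matrices are block diagonal with $N+1$ blocks, and all blocks but one equal $aI_k$. In the $j$-th possible true system, block $j$ is $bI_k$. In candidate $i$, block $i$ is $(b-\ell)I_k$. Under the $j$-th system we have, for $i\ne j$,
\[
d_j^2=k\ell^2\Gamma_b=d^2,\qquad d_i^2=k(\omega+\ell)^2\Gamma_a+k\omega^2\Gamma_b .
\]
Hence $\theta_j$ is the unique target and $d_i^2\ge Rd_j^2$. The squared distance between $\theta_i$ and $\theta_j$ is $k(\omega+\ell)^2(\Gamma_a+\Gamma_b)$. Every margin therefore equals
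\[
\frac\omega2\sqrt{k(\Gamma_a+\Gamma_b)}+\frac{d(R-1)}{2\sqrt{R+1}} .
\]
This is at least $g$ provided that
\begin{equation}\label{eq:cond}
k\omega^2\Gamma_a\ge4m\gamma,\qquad\frac{(R-1)^2}{R+1}\ge4\gamma .
\end{equation}
The blocks evolve independently. Let $Q_a$ and $Q_b$ be the laws of a block trajectory with pole $a$ and $b$. Suppose that $Q_b(\mathcal E)\ge\frac12$ implies $Q_a(\mathcal E)\ge q$. By Proposition~\ref{prop:odd}, every algorithm then fails for some $j$ with probability at least $\frac14\min\{1,Nq\}$. It remains to choose $a,b,k$, to check \eqref{eq:m} and \eqref{eq:cond}, and to find $q$.

\emph{The case $\gamma\le1$:}
Take $k=1$ and $v=6\sqrt\gamma$, and define $a,b$ by
\[
y_a\coloneqq1-a^2=\frac{8m}T,\qquad y_b\coloneqq1-b^2=(1+v)^2y_a .
\]
Since $T\ge600m$, we have $b\ge\frac12$. Since $1-a\ge4m/T$, Proposition~\ref{prop:m}(c) gives \eqref{eq:m}. As a function of $y$,
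\[
\Gamma=\frac{Ty-1+(1-y)^T}{y^2}.
\]
For $8/T\le y\le1$ this gives $\frac{7T}{8y}\le\Gamma\le\frac Ty$ and
\[
-\frac{\mathrm d\log\Gamma}{\mathrm d\log y}\ge2-\frac{Ty}{Ty-1}\ge\frac12 .
\]
Thus $R\ge1+v$ and $(R-1)^2/(R+1)\ge v^2/(2+v)\ge4\gamma$. From $\omega=(y_b-y_a)/(a+b)$ we get $vy_a\le\omega\le v(2+v)y_a$. Consequently,
\[
\omega^2\Gamma_a\ge7mv^2,\qquad r^2\coloneqq\omega^2\Gamma_b\le32mv^2=1152m\gamma ,
\]
and \eqref{eq:cond} holds. Apply Proposition~\ref{prop:change} to one block, with $\theta'=b$, $\theta=a$ and $p=\frac12$. The matrix in that proposition has Frobenius norm $r$ and spectral norm at most $\omega/(1-b)\le1$. Since $r^2/2+\sqrt{12}\,r\le1+3.5r^2$, we may take $q=\frac1{4e}e^{-4032m\gamma}$. This proves \eqref{eq:low1}.

\emph{The case $\gamma\ge1$:}
Take $k=m$. The system and the candidates then consist of $m$ identical decoupled copies, so \eqref{eq:m} holds as in Proposition~\ref{prop:m}(b). Let $s>2$ solve $e^{2s}=72s(1+\gamma)$. From $s\le e^s$ we get $s\le\log(144\gamma)\le5\log(e\gamma)$, so $T\ge144s^2$. Set
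\[
\beta=s/T,\qquad a=1+\beta,\qquad b=1-\beta .
\]
We have $a^{2T}\ge e^{2s-s^2/T}\ge0.99e^{2s}$, $a^2-1\le3\beta$ and $1+3s\le0.49e^{2s}$. Therefore
\[
\Gamma_a=\frac{a^{2T}-1-T(a^2-1)}{(a^2-1)^2}\ge\frac{e^{2s}}{18\beta^2},\qquad\Gamma_b\le\frac T\beta=\frac s{\beta^2}.
\]
It follows that $\omega^2\Gamma_a\ge\frac29e^{2s}\ge4\gamma$ and $R\ge4(1+\gamma)$. Since $(R-1)^2/(R+1)\ge R-3$, condition \eqref{eq:cond} holds.

For a block trajectory $x$, let $U=\sum_{t<T}\|x(t+1)-x(t)\|^2$. The log-likelihood ratio telescopes:
\begin{align*}
\log\frac{\mathrm dQ_b}{\mathrm dQ_a}&=-2\beta\sum_{t<T}x(t)^\top\big(x(t+1)-x(t)\big)\\
&=\beta\big(U-\|x(T)\|^2\big)\le\beta U .
\end{align*}
Under $Q_b$ the increments are $w(t)-\beta x(t)$. They are the image of $mT$ standard Gaussians under a matrix of norm at most $1+\beta/(1-b)=2$. Thus $U$ has variance at most $32mT$, and its mean is $m(T+\beta^2\Gamma_b)\le m(T+s)$. By Chebyshev's inequality, with $Q_b$-probability at least $\frac34$,
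\[
\beta U\le ms+\frac{ms^2}T+12s\sqrt{\frac mT}\le m(s+2).
\]
We may therefore take
\[
q=\tfrac14e^{-m(s+2)}=\tfrac14\big(72e^4s(1+\gamma)\big)^{-m/2}.
\]
Inserting $s\le5\log(e\gamma)$ and $1+\gamma\le2\gamma$ proves \eqref{eq:low2}.
\end{pf}

For fixed $m$, the bound \eqref{eq:low2} does not decay with $T$. For $m=1$, a different construction expresses this floor in terms of $\cd_i$ and has no logarithmic loss.

\begin{thm}\label{th:floor}
Let $N\ge1$, $T\ge2$ and $c\in(0,1)$. For every algorithm there is a single trajectory instance with $N+1$ candidates and a unique target, in which all other candidates satisfy $\cd_i\ge c$ and $\|A_*-A_i\|_\F\ge1$, and
\[
\Prob[\hat\theta_T\notin\hat\Theta(\theta_*)]\ge\tfrac1{12}\min\{1,N\sqrt{1-c}\}.
\]
\end{thm}
\begin{pf}
Let $\sigma_w=1$, $\Sigma_u=I_n$ and $R=2/(1-c)$. The state consists of scalars $x_0,\dots,x_N$ and a vector $\tilde x\in\R^n$. Draw $j$ uniformly from $\{0,\dots,N\}$. Draw $v_0,\dots,v_N$ independently and uniformly from the sphere of radius $\sqrt{R-1}$ in $\R^n$. For a pole $a\ge1$, the true system is
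\begin{align*}
x_i(t+1)&=ax_i(t)+v_i^\top u(t)+w_i(t),\quad i\ne j,\\
x_j(t+1)&=ax_j(t)+v_j^\top\tilde x(t)+w_j(t),\\
\tilde x(t+1)&=\tilde w(t).
\end{align*}
Candidate $i$ has $B_i=0$ and a diagonal $A_i$, with zeros for $x_i$ and $\tilde x$ and with $a$ in all other positions.

Each $x_i(t)$ is independent of $u(t)$ and $\tilde x(t)$. Hence, for all $i$,
\[
d_i^2=a^2\sum_{t<T}\Expect[x_i(t)^2]+(R-1)(NT+T-1).
\]
This is a polynomial in $a$ that does not depend on $n$ or on the drawn vectors. Its leading term is $a^{2T-2}\Expect[x_i(1)^2]$. We have $\Expect[x_i(1)^2]=R$ for $i\ne j$, whereas $\Expect[x_j(1)^2]=1$ because $\tilde x(0)=0$. Thus $d_j^2/d_i^2\to(1-c)/2$ as $a\to\infty$. Fix $a$ so that this ratio is at most $1-c$. Every drawn instance then has target $\theta_j$ and the required properties.

The data are equivalent to $u$, $\tilde x$ and the sequences $r_i(t)=x_i(t+1)-ax_i(t)$. Given $(j,u,\tilde x)$, these sequences are independent. Let $V\in\R^{T\times n}$ have rows $u(t)^\top$. By rotation invariance, given $V$, the vector $Vv_i$ is distributed as $(VV^\top/n)^{1/2}$ times the first $T$ coordinates of $\sqrt n\,v_i$. As $n\to\infty$, we have $VV^\top/n\to I$ in probability, and these $T$ coordinates converge in total variation to $\N(0,(R-1)I_T)$ \citep{diaconis}. The same argument applies to $v_j$ and $\tilde x(1),\dots,\tilde x(T-1)$.

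Given $j$, the law of the data is therefore within $o(1)$ in total variation of the following law. The $r_i(t)$ are independent of each other and of $(u,\tilde x)$, with $r_j(0)\sim\N(0,1)$ and all others $\N(0,R)$. Under this law only $r_0(0),\dots,r_N(0)$ carry information about $j$. The density of $\N(0,R)$ is at least $R^{-1/2}$ times that of $\N(0,1)$. So Proposition~\ref{prop:odd} applies with $q=1/(2\sqrt R)$, and the average failure probability is at least
\[
\tfrac1{8\sqrt2}\min\{1,N\sqrt{1-c}\}-o(1).
\]
Since $8\sqrt2<12$, the claim follows for large $n$.
\end{pf}

\subsection{Upper bound on the failure probability}
Let $\varepsilon_{\theta_i}(T)=\sum_{t<T}\|x^+(t)-\theta_iz(t)\|^2$. As in \citet{source}, the estimate is drawn according to
\begin{equation}\label{eq:est}
\Prob[\hat\theta_T=\theta_i\mid\text{data}]\propto e^{-\eta\varepsilon_{\theta_i}(T)} .
\end{equation}
We also allow $\eta=\infty$. This is the MLE, which returns a minimizer of $\varepsilon_{\theta_i}(T)$ and uses only $\SSet$ and the data.

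\begin{thm}\label{th:upper}
Consider \eqref{eq:sys} with arbitrary $\theta_*$ under Assumption~\ref{as:data}. Let $m$ be an effective sample size and let $\theta_i\notin\hat\Theta(\theta_*)$. Suppose that $2\eta\sigma_w^2\ge\max\{1,g_i/h_i\}$, which always holds for the MLE. Then $P_i\coloneqq\Prob[\hat\theta_T=\theta_i]$ satisfies
\begin{equation}\label{eq:up1}
P_i\le\exp\Big(-\frac{g_i^2}{2(1+3\kappa_i)^2}\Big)\le\exp\Big(-\frac{m\gamma_i}{38(1+\gamma_i)}\Big).
\end{equation}
If $\gamma_i\ge1$, then also
\begin{equation}\label{eq:up2}
P_i\le\Big(\frac{350\log(e\gamma_i)}{\gamma_i}\Big)^{m/2}.
\end{equation}
For single trajectory data and any $\gamma_i$,
\begin{equation}\label{eq:up3}
P_i\le\Big(\frac{4d_0}{d_i}\Big)^m+\Big(1+\frac{\nu_i}{16}\Big)^{-(T-1)/4},
\end{equation}
where $\nu_i=\|A_*-A_i\|_\F^2+\sigma_w^{-2}\|(B_*-B_i)\Sigma_u^{1/2}\|_\F^2$. The failure probability is the sum of the $P_i$.
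\end{thm}
\begin{pf}
We drop the index $i$ from $g,h,\kappa,\gamma$ and write $\xi=\xi_{\theta_*}$. By \eqref{eq:llr},
\[
\Lambda\coloneqq\frac{\varepsilon_{\theta_i}(T)-\varepsilon_{\theta_0}(T)}{2\sigma_w^2}=\xi^\top H^\top(I+J)\xi .
\]
Given the data, $\theta_i$ is selected with probability at most $\psi\coloneqq\min\{1,e^{-2\eta\sigma_w^2\Lambda}\}$. For $\eta=\infty$, $\psi$ is the indicator of $\{\Lambda\le0\}$. Hence
\begin{equation}\label{eq:psi}
P_i\le\Expect\psi,\qquad\psi\le e^{-s\Lambda}\quad\text{for }0\le s\le2\eta\sigma_w^2 .
\end{equation}
The Chernoff parameter $s$ can thus be chosen in the analysis, separately for each candidate.

\emph{Proof of \eqref{eq:up1}:}
By \eqref{eq:HJ}, $\Xi=\sym(H^\top(I+J))$ satisfies $\tr\Xi=gh$ and
\[
\|\Xi\|_\F\le h\Big(\frac1{\sqrt2}+\kappa\Big),\qquad\|\Xi\|\le\frac{h(1+\kappa)}{\sqrt m}.
\]
Apply Proposition~\ref{prop:bern} with these bounds. Its parameter $s$ is at most $g/h$, so \eqref{eq:psi} applies. With $g/\sqrt m\le\kappa$ we obtain
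\[
-\log P_i\ge\frac{g^2}{4(1/\sqrt2+\kappa)^2+4\kappa(1+\kappa)}\ge\frac{g^2}{2(1+3\kappa)^2}.
\]
The second inequality in \eqref{eq:up1} follows from $(\sqrt m+3d_0+3g)^2\le19(m+d_0^2+g^2)$.

\emph{A small-ball estimate:}
For the other two bounds we treat the misspecification and the noise separately. Let $X=\|K_i\xi\|$ and $Y=\|K_0\xi\|$. For $\tau\ge0$, define the event
\[
\mathcal G=\{X^2>4Y^2+\tau\}.
\]
If $d_0=\tau=0$, then $\Prob[\mathcal G^c]=0$. Otherwise put $\lambda=m/(16d_0^2+2\tau)$, $M_1=2\lambda K_i^\top K_i$ and $M_0=8\lambda K_0^\top K_0$. By \eqref{eq:m}, $\|M_0\|\le8\lambda d_0^2/m\le\frac12$. Markov's inequality gives
\begin{align*}
\Prob[\mathcal G^c]&\le e^{\lambda\tau}\det(I+M_1-M_0)^{-1/2}\\
&\le e^{\lambda\tau}\det(I+M_1)^{-1/2}\det(I-M_0)^{-1/2}.
\end{align*}
The second step uses $\det(I+M_1^{1/2}(I-M_0)^{-1}M_1^{1/2})\ge\det(I+M_1)$.

The eigenvalues of $K_j^\top K_j$ lie in $[0,d_j^2/m]$ and sum to $d_j^2$. A concave function lies above its chords, so
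\[
\log\det(I+\alpha K_j^\top K_j)\ge m\log(1+\alpha d_j^2/m)
\]
for every real $\alpha$ with $1+\alpha d_j^2/m>0$. Hence $\det(I-M_0)\ge2^{-m}$ and $\det(I+M_1)\ge(d_i^2/(8d_0^2+\tau))^m$. We conclude that
\begin{equation}\label{eq:small}
\Prob[\mathcal G^c]\le e^{\lambda\tau}\Big(\frac{16d_0^2+2\tau}{d_i^2}\Big)^{m/2},\qquad\lambda\tau\le\frac m2 .
\end{equation}

\emph{The noise term:}
We have $\Lambda=\frac12(X^2-Y^2)+\xi^\top H\xi$. Define
\[
Z=\exp\big(-\tfrac16\xi^\top H\xi-\tfrac1{72}\|H\xi\|^2\big).
\]
This equals $\exp(\frac12\|\xi\|^2-\frac12\|(I+H/6)\xi\|^2)$, and $\det(I+H/6)=1$, so $\Expect Z=1$. On $\mathcal G$ we have $Y\le X/2$ and $\|H\xi\|\le X+Y\le3X/2$. Therefore, on $\mathcal G$,
\begin{equation}\label{eq:noise}
e^{-\Lambda/6}\le Ze^{X^2/32-X^2/16}=Ze^{-X^2/32}.
\end{equation}

\emph{Proof of \eqref{eq:up2}:}
By \eqref{eq:psi} with $s=\frac16$ and \eqref{eq:noise}, $P_i\le\Prob[\mathcal G^c]+e^{-\tau/32}$. Take $\tau=16m\log(e\gamma)$. By \eqref{eq:tri}, $d_i^2\ge\gamma(m+d_0^2)$, so \eqref{eq:small} yields
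\[
P_i\le\Big(\frac{32e\log(e\gamma)}\gamma\Big)^{m/2}+(e\gamma)^{-m/2}.
\]
The first term is the larger one. The claim follows from $2\le4^{m/2}$ and $128e\le350$.

\emph{Proof of \eqref{eq:up3}:}
Take $\tau=0$ and $s=\frac1{12}$. By \eqref{eq:small}, \eqref{eq:noise} and Cauchy-Schwarz,
\[
P_i\le(4d_0/d_i)^m+\big(\Expect e^{-X^2/32}\big)^{1/2}.
\]
Here $X^2=\sum_t\|\zeta_t\|^2$ with $\zeta_t=(\theta_*-\theta_i)z(t)/\sigma_w$. For $t\ge1$ and given $z(0),\dots,z(t-1)$, the vector $\zeta_t$ is Gaussian with a covariance $C$ of trace $\nu_i$. Whatever its mean, the conditional expectation of $e^{-\|\zeta_t\|^2/32}$ is at most $\det(I+C/16)^{-1/2}\le(1+\nu_i/16)^{-1/2}$. Iterating over $t=T-1,\dots,1$ completes the proof.
\end{pf}

Discarding the conditional mean, as in the last step, is the device used in the well-specified case \citep{cji}. \citet{source} point out that it fails for an indefinite form. Restricting to $\mathcal G$ reduces the problem to the semi-definite form $X^2$, at the price of the term $(4d_0/d_i)^m$.

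\section{Discussion of the results}
\subsection{Tightness of the bounds.}
\begin{cor}\label{co:match}
There is a universal constant $C$ such that, under the conditions of Theorem~\ref{th:minimax} and with $E=m\log(1+\gamma)$,
\[
\tfrac1{44}\min\{1,Ne^{-CE}\}\le\delta^\star\le Ne^{-E/C}.
\]
The MLE satisfies the upper bound.
\end{cor}
\begin{pf}
On the class we have $\gamma_i\ge\gamma$, and the right-hand sides of \eqref{eq:up1} and \eqref{eq:up2} decrease in $\gamma_i$. Use \eqref{eq:up2} when $\gamma$ exceeds a large universal constant, and \eqref{eq:up1} otherwise. For the lower bound, the exponents in \eqref{eq:low1} and \eqref{eq:low2} are $O(E)$ in their respective ranges.
\end{pf}

For $\delta\le1/100$, failure probability $\delta$ is thus achievable if and only if $m\log(1+\gamma)\gtrsim\log(N/\delta)$, up to universal constants. In two regimes the leading constant is determined as well.

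First, as $\gamma\to\infty$, the exponents in \eqref{eq:low2} and \eqref{eq:up2} both equal $(1+o(1))\frac m2\log\gamma$.

Second, consider any sequence of instances with a unique target, and put $g=\min_ig_i$. Suppose that $g\to\infty$, $\log N=o(g^2)$ and $(d_0+g)/\sqrt m\to0$. The first bound in \eqref{eq:up1} decreases in $g_i$. Theorems~\ref{th:instance} and~\ref{th:upper} therefore show that the MLE fails with probability
\[
\exp\big(-(1+o(1))\,g^2/2\big),
\]
and that no $p$-sound algorithm with fixed $p$ has a larger exponent.

\subsection{Comparison with the previous bounds.}
By \eqref{eq:tri}, $g_i\ge\cd_id_i/4$, so $\gamma_i\ge(\cd_i)^2d_i^2/(16(m+d_i^2))$. Inserting this into \eqref{eq:up1} gives
\begin{equation}\label{eq:cdist}
P_i\le\exp\Big(-\frac{(\cd_i)^2}{1300}\min\Big\{m,\frac{T\cp_i}{\sigma_w^2}\Big\}\Big).
\end{equation}
In the setting of Proposition~\ref{prop:m}(c), the MLE therefore has failure probability at most $\delta$ once
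\[
T\gtrsim\max_i\frac1{(\cd_i)^2}\Big(\frac{\sigma_w^2}{\cp_i}+\frac1{1-\rho}\Big)\log\frac N\delta .
\]
The term $1/(1-\rho)$ cannot be removed. The stable instances behind \eqref{eq:low1} have $\rho=a$, $m\le T(1-\rho)/4$ and $\cd_i\ge1-1/R\ge c\coloneqq\frac67\sqrt\gamma$. The exponent in \eqref{eq:low1} is then $O(c^2T(1-\rho))$, however large $d$, and hence $\cp_i$, may be.

The exponent in Theorem~9 of \citet{source} is at most $T(\cd_i\cp_i)^2/(8n_z\bar\rho_i^{\,2})$. For trajectory data, their constant satisfies
\[
\bar\rho_i\ge\sigma_w^2\|\theta_*-\theta_i\|^2\Big(\sum_{t=0}^{T-1}\|A_*^t\|\Big)^2 .
\]
As an example, take $A_*=\rho I$ with $\rho\in[0,1)$, zero input matrices and $A_*-A_i$ of rank one. Assume $T(1-\rho)\ge1$ and $\cp_i\ge\sigma_w^2(1-\rho)$. Since $\cp_i\le\sigma_w^2\|A_*-A_i\|^2/(1-\rho)$, their exponent is $O((\cd_i)^2T(1-\rho)^2/n_z)$. The exponent in \eqref{eq:cdist} is of order $(\cd_i)^2T(1-\rho)$, which is larger by a factor of order at least $n_z/(1-\rho)$.

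Nothing is lost on other instances. Their proof bounds $\Expect e^{-s\Lambda}$ for small $s$, and by \eqref{eq:psi} any such bound also applies to the MLE.

Their lower bound has exponent $h_i^2/(2\cd_i)$, whereas $g_i=\cd_id_i^2/(2h_i)$. When $h_i$ is of order $d_i$, Theorem~\ref{th:instance} thus replaces $d_i^2/\cd_i$ by the correct order $(\cd_i)^2d_i^2$ in its range of validity.

\subsection{Identification without stability.}
\begin{cor}\label{co:floor}
Let $\delta\in(0,\frac1{12})$ and $L>1$. Consider all single trajectory instances with $N+1$ candidates in which every $\theta_i\notin\hat\Theta(\theta_*)$ satisfies $\|A_*-A_i\|_\F\ge1$ and
\[
\mathrm{KL}(f_{\theta_*}\Vert f_{\theta_i})\ge L\cdot\mathrm{KL}(f_{\theta_*}\Vert f_{\theta_0}).
\]
If $L\ge64N^2/\delta^2$ and $T\ge1+66\log(2N/\delta)$, the MLE fails with probability at most $\delta$ on all of them. If $L<N^2/(144\delta^2)$, no algorithm achieves this for any $T\ge2$.
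\end{cor}
\begin{pf}
Sum \eqref{eq:up3} with $m=1$ over the candidates. Each of its two terms contributes at most $\delta/2$. The converse is Theorem~\ref{th:floor} with $c=1-1/L$.
\end{pf}

For $d_0=0$ the first term of \eqref{eq:up3} vanishes, and we recover exponential decay for every $A_*$. With misspecification, a longer trajectory does not lower the worst-case floor. Restarting the experiment does: by Proposition~\ref{prop:m}(b), \eqref{eq:cdist} holds for every $A_*$ with $m$ equal to the number of trajectories of equal length.

\section{Analytical example}
The hard instances above depend on $T$. The obstruction also occurs for one fixed, marginally stable system. Let the input matrices be zero and take
\[
A_*=I_2,\qquad A_0=\diag(0,1),\qquad A_1=\diag(1,-1).
\]
For single trajectory data, $d_0^2=T(T-1)/2$ and $d_1^2=4d_0^2$. The target is $\theta_0$, with $\cd_1=\frac34$ and $\cp_1\to\infty$.

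For $T\ge10$, let $\theta'$ have the state matrix $\diag(1,b)$ with $b=1-10/T$. Then $\Gamma_b\le T^2/10$ and
\[
\|\theta'-\theta_1\|^2_{\theta'}\le0.4T^2<T(T-1)/2\le\|\theta'-\theta_0\|^2_{\theta'} .
\]
Hence $\theta_0\notin\hat\Theta(\theta')$. The matrix $K^{\theta'}_{\theta'-\theta_*}$ has spectral norm at most one and squared Frobenius norm $(10/T)^2\Gamma_b\le10$. By Proposition~\ref{prop:change}, every $p$-sound algorithm satisfies
\[
\Prob[\hat\theta_T\ne\theta_0]\ge\tfrac p2e^{-5-\sqrt{60/p}}\qquad\text{for all }T\ge10 .
\]
Thus, for fixed $p$, no $p$-sound algorithm is consistent on this instance.

\section{Conclusion}
The margin, the misspecification and the effective sample size determine the minimax error exponent up to a universal factor, and the MLE attains it without tuning. The dependence on the number of candidates and on stability is unavoidable for any algorithm.

We proved optimality on individual instances only for small $\kappa_i$. Outside this regime our optimality statements are minimax. The dimension of the hard instances grows with $N$, and also with $m$ in \eqref{eq:low2} and with $T$ in Theorem~\ref{th:floor}. The best dependence on $N$ in a fixed dimension remains open, as does the logarithmic gap between \eqref{eq:low2} and \eqref{eq:up2}.

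\appendix
\section{Supplementary Results}
The first result is the standard bound on the Laplace transform of a Gaussian quadratic form (cf.\ \citealp{laurent}).

\begin{prop}\label{prop:bern}
Let $\xi\sim\N(0,I)$ and let $\Xi$ be symmetric with $\mu=\tr\Xi>0$, $\|\Xi\|_\F\le F$ and $\|\Xi\|\le b$. For $s=\mu/(2F^2+2b\mu)$,
\[
\Expect e^{-s\xi^\top\Xi\xi}\le\exp\Big(-\frac{\mu^2}{4F^2+4b\mu}\Big).
\]
\end{prop}
\begin{pf}
Let $\lambda_j$ be the eigenvalues of $\Xi$, and note that $2sb<1$. For $|y|<\frac12$, the power series gives $-\frac12\log(1+2y)\le-y+y^2/(1-2|y|)$. The logarithm of the expectation is therefore
\[
-\tfrac12\sum_j\log(1+2s\lambda_j)\le-s\mu+\frac{s^2F^2}{1-2sb}=-\frac{s\mu}2 .
\]
\end{pf}

\begin{prop}\label{prop:change}
Suppose that $K=K^{\theta'}_{\theta'-\theta}$ satisfies $\|K\|\le1$ and $\|K\|_\F\le r$. If $\Prob_{\theta'}[\mathcal E]\ge p$, then
\[
\Prob_\theta[\mathcal E]\ge\tfrac p2\exp\big(-r^2/2-r\sqrt{6/p}\big).
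\]
\end{prop}
\begin{pf}
By \eqref{eq:llr}, $\log(f_{\theta'}/f_\theta)$ is the quadratic form of $\sym K+K^\top K/2$ in $\xi_{\theta'}$. Under $\Prob_{\theta'}$ its mean is at most $r^2/2$ and its variance is at most $2r^2(1/\sqrt2+1/2)^2\le3r^2$. By Chebyshev's inequality, it exceeds $r^2/2+r\sqrt{6/p}$ with probability at most $p/2$. Integrating $f_\theta/f_{\theta'}$ with respect to $\Prob_{\theta'}$ over the remaining part of $\mathcal E$ gives the claim.
\end{pf}

\begin{prop}\label{prop:odd}
Let $Q,Q'$ be equivalent laws such that $\mathrm dQ'/\mathrm dQ$ has an atomless distribution, and suppose that $Q'(\mathcal E)\ge\frac12$ implies $Q(\mathcal E)\ge q$. Among $N+1$ independent observations, let one with a uniformly random index have law $Q'$ and let the others have law $Q$. Then any guess of this index is wrong with probability at least $\frac14\min\{1,Nq\}$.
\end{prop}
\begin{pf}
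The Bayes rule selects the observation with the largest likelihood ratio. Let $t$ be a median of this ratio under $Q'$. The special observation has ratio at most $t$ with probability $\frac12$. Each other observation independently has ratio above $t$ with probability at least $q$. The Bayes error is thus at least $\frac12(1-(1-q)^N)\ge\frac14\min\{1,Nq\}$.
\end{pf}

In our applications the log-likelihood ratio is a nonconstant polynomial of a nondegenerate Gaussian vector, so it has no atoms. The last result uses the fourth-moment method, which \citet{he} applied to indefinite quadratic forms.

\begin{prop}\label{prop:sound}
The MLE is $\frac1{60}$-sound.
\end{prop}
\begin{pf}
Take any true system and any $\theta_i$ outside its target, and define $\Lambda$ as in the proof of Theorem~\ref{th:upper}. The MLE does not return $\theta_i$ if $\Lambda>0$. Since $\Expect\Lambda>0$, it suffices to bound $\Prob[V>0]$ for $V=\Lambda-\Expect\Lambda$.

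We can write $V=\sum_j\lambda_j(\zeta_j^2-1)$ with independent standard Gaussians $\zeta_j$ and with $\lambda_j$ not all zero. Then $\Expect V^2=2\sum\lambda_j^2$ and
\[
\Expect V^4=48\sum\lambda_j^4+12\Big(\sum\lambda_j^2\Big)^2\le15(\Expect V^2)^2 .
\]
H\"older's inequality gives $(\Expect|V|)^2\ge\Expect V^2/15$. Finally,
\[
\tfrac14(\Expect|V|)^2=(\Expect\max\{V,0\})^2\le\Expect V^2\,\Prob[V>0],
\]
so $\Prob[V>0]\ge1/60$.
\end{pf}

\end{document}
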